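# Smooth Probability Weighting Guarantees Pure Equilibria in Total Effort Network Security Games Exactly When It Is Convex or Concave

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Total Effort security games on networks, in which a node's attack probability is determined by the average investment in her neighborhood. All players have the same cost, the same loss and the same probability weighting function $w$, which is twice continuously differentiable with positive derivative on $(0,1)$. We prove that a pure Nash equilibrium exists on every graph and for every cost if and only if $w$ is convex or concave. For every other such $w$, including all inverse S-shaped Prelec functions, and for every sufficiently small cost-to-loss ratio, three things happen. Almost every tree has no pure equilibrium, even up to a small constant error. Deciding existence is NP-hard on planar bipartite graphs of bounded degree. Finally, when $w$ is efficiently computable and the ratio is rational, approximating an equilibrium in beliefs (which always exists) to inverse-polynomial accuracy is PPAD-hard. Both hardness results hold with the weighting function and the ratio fixed.

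## 1 Introduction

In an interdependent security game, each player pays for her own protection, while her risk also depends on the protection bought by others (Kunreuther and Heal, 2003). One of the standard models is the *Total Effort* game, in which the attack probability falls linearly with the average investment (Varian, 2004; Grossklags et al., 2008). Risk-neutral players have dominant strategies in this game. Human decision makers, however, tend to give too much weight to unlikely events and too little to likely ones (Tversky and Kahneman, 1992; Prelec, 1998).

Hota and Sundaram (2018) introduced such inverse S-shaped probability weighting into Total Effort games on networks. They proved that a pure Nash equilibrium (PNE) exists under three inequalities relating each node's degree, cost and weighting function. These inequalities make best responses continuous, and the results of that paper on network structure rely on them. The same paper gives a condition under which full investment by all players is a PNE. It leaves open whether an equilibrium exists on an arbitrary network.

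We answer this question for all smooth weighting functions (Assumption 1). Convex and concave functions guarantee a PNE, and no other function does. Once $w$ bends in both directions, existence fails for every sufficiently small cost-to-loss ratio $\rho$, although the players are identical and the graph is undirected and unweighted. It fails on almost every tree, and the failure is NP-hard to detect. Allowing players to be uncertain about their neighbors' investments restores existence, but the resulting equilibria are PPAD-hard to approximate. Table 1 summarizes these results. Section 7 gives a six-node tree with no PNE, at parameter values used in the numerical examples of Hota and Sundaram (2018).

| Question | $w$ convex or concave, any $\rho$ | Any other $w$, all small $\rho$ |
|---|---|---|
| Existence of a PNE | Every graph | Fails on almost every tree |
| Deciding existence | Trivial | NP-hard, with a constant gap |
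| Finding an $\varepsilon$-equilibrium in beliefs | Time polynomial in $n$ and $1/\varepsilon$ | PPAD-hard for inverse-polynomial $\varepsilon$ |

*Table 1: Results for $n$ identical players under Assumption 1. The last row assumes that $w$ is efficiently computable and $\rho$ is rational.*

The underlying mechanism is that a node's degree selects the part of the weighting function at which her incentives change. At one degree she treats her neighbors' investments as complements, and at another as substitutes. Networks containing both kinds of player are known to be problematic. For binary games with conformists and rebels, Cao and Yang (2014) proved that deciding existence is NP-hard, Arditti et al. (2021) gave sufficient conditions for existence, and Cao et al. (2026) identified local configurations that rule it out. In those models the two types are part of the input. Here both must be obtained from one given utility function, using only the graph.

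Our results are also related to binary public goods games. Existence of nontrivial pure equilibria has been classified for finite best-response patterns on undirected graphs (Gilboa and Nisan, 2022; Gilboa, 2023; Klimm and Stahlberg, 2023). Papadimitriou and Peng (2021) proved a dichotomy and PPAD-hardness on directed graphs. These classifications do not apply to Total Effort games, where investments are continuous and best responses depend on the degree. The form of our characterization follows Harks and Klimm (2012), who determined the cost functions that guarantee a PNE in weighted congestion games. Our PPAD reduction starts from the hardness of quadratic min-max optimization, proved by Bernasconi et al. (2026) and, concurrently, by Anagnostides et al. (2026).

## 2 Probability Weighting

A player perceives a true probability $x$ as $w(x)$. The following assumption is in force throughout the paper.

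**Assumption 1.** The function $w:[0,1]\to[0,1]$ is continuous, with $w(0)=0$ and $w(1)=1$. On $(0,1)$ it is twice continuously differentiable and $w'>0$.

**Definition 1.** The function $w$ is *inflected* if it is neither convex nor concave, that is, if $w''$ takes both signs.

Inverse S-shaped and S-shaped functions are inflected. The main example is the function of Prelec (1998),

$$w(x)=\exp(-(-\ln x)^\alpha),\qquad \alpha\in(0,1).$$

Its derivative strictly decreases on $(0,1/e]$, strictly increases on $[1/e,1)$, and has minimum value $\alpha$. It is therefore inflected however close $\alpha$ is to the risk-neutral value $1$.

We call $w$ *efficiently computable* if, for rational $x$, the value $w(x)$ can be approximated within $\eta$ in time polynomial in $1/\eta$ and the length of $x$. Prelec functions with rational $\alpha$ have this property.

## 3 Total Effort Games on Networks

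The players are the $n$ nodes of a finite simple undirected graph. Node $i$ has neighbor set $\mathcal N(i)$, and $d_i=1+|\mathcal N(i)|$. She invests $s_i\in[0,1]$ at unit cost $c>0$, and loses $L>0$ if attacked successfully. With $y_i=\sum_{j\in\mathcal N(i)}s_j$, her utility is

$$-L\,w\Big(1-\frac{s_i+y_i}{d_i}\Big)-cs_i .$$

Put $\rho=c/L$ and $v(p)=1-w(1-p)$. The function $v$ also satisfies Assumption 1, and it is inflected exactly when $w$ is. After dividing by $L$ and adding a constant, the utility of node $i$ becomes $U_{d_i}(s_i,y_i)$, where

$$U_d(s,y)=v\Big(\frac{s+y}{d}\Big)-\rho s=Q_d(s+y)+\rho y,\qquad Q_d(z)=v(z/d)-\rho z .$$

A best response thus maximizes $Q_d$ over the interval $[y,y+1]$. We write $\operatorname{clip}(x)=\min(\max(x,0),1)$.

We also use equilibrium in beliefs (Crawford, 1990), which Phade and Anantharam (2020) call mixed action Nash equilibrium. The other players' belief about $s_j$ is a distribution $\sigma_j$ on $[0,1]$ with mean $m_j$. Set $y_i=\sum_{j\in\mathcal N(i)}m_j$. A player who invests $s$ is then attacked successfully with overall probability $1-(s+y_i)/d_i$, and she applies $w$ to this probability.

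**Definition 2.** The *regret* of node $i$ is

$$R_i=\max_{s\in[0,1]}U_{d_i}(s,y_i)-\mathbb E_{s\sim\sigma_i}U_{d_i}(s,y_i).$$

A profile is an *$\varepsilon$-equilibrium in beliefs* if $R_i\le\varepsilon$ for all $i$. If in addition every $\sigma_i$ is a point mass, it is an *$\varepsilon$-PNE*. A PNE is a $0$-PNE.

An exact equilibrium in beliefs always exists. Indeed, Kakutani's theorem gives a vector $m$ in which each $m_i$ lies in the convex hull of the best responses to $y_i$.

### 3.1 Equilibria under convex or concave weighting

The following proposition is our baseline. Its proof, given in Appendix A, uses known arguments: monotone iteration (Topkis, 1979), the quadratic potential of Bramoullé et al. (2014), and the symmetric fixed point of Roberts and Sonnenschein (1976).

**Proposition 1.** *Fix $w$ and $\rho>0$.*

1. *If $w$ is convex or concave, every graph has a PNE. If also $w$ is efficiently computable and $\rho$ is rational, an $\varepsilon$-PNE can be found in time polynomial in $n$ and $1/\varepsilon$.*
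2. *For any $w$, every regular graph has a PNE.*

Nonexistence therefore requires both an inflected weighting function and unequal degrees.

## 4 Effects of Node Degree on Best Responses

In this section, we show that identical players with an inflected weighting function can simulate a game with two opposite types of player.

**Definition 3.** Fix *phases* $\phi_+,\phi_-\in[0,1)$. A *threshold game of order $\Delta$* is a graph $H$ of maximum degree at most $\Delta$ in which each node has a sign $\tau_i\in\{+,-\}$ and an integer $k_i$ with $|k_i|\le\Delta$. The *threshold* of node $i$ is $t_i=k_i+\phi_{\tau_i}$. Given values $m_i\in[0,1]$, let $h_i$ be the sum of the values of the neighbors of $i$ in $H$. The vector $m$ is a *solution* if

- at each positive node, $m_i\in\{0,1\}$, with $m_i=1$ when $h_i>t_i$ and $m_i=0$ when $h_i<t_i$;
- at each negative node, $m_i=\operatorname{clip}(t_i-h_i)$.

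The *field* at node $i$ is $g_i=h_i-t_i$ if $i$ is positive, and $g_i=h_i+m_i-t_i$ if $i$ is negative. We call $i$ *$\delta$-stable* if

$$\tau_i\,g_i\,(x-m_i)\le\delta\qquad\text{for all }x\in[0,1].$$

Thus $m$ is a solution exactly when all nodes are $0$-stable and all positive nodes have values in $\{0,1\}$.

**Lemma 1.** *Let $w$ be inflected and let $\Delta$ be a positive integer. For every sufficiently small $\rho>0$, there are phases $\phi_\pm$, constants $C,\varepsilon_0>0$ and rooted trees $A_0,A_1$ with the following property. Every threshold game $H$ of order $\Delta$ can be extended to a graph $\mathcal G(H)$ by joining each node to the roots of its own copies of $A_0$ and $A_1$. The numbers of copies at node $i$ depend only on $\tau_i$, $k_i$ and its degree in $H$. In the Total Effort game on $\mathcal G(H)$:*

1. *Every solution of $H$ extends to a PNE.*
2. *Suppose that a node $i$ of $H$ and all nodes in its attached trees have regret at most $\varepsilon\le\varepsilon_0$. Then $i$ is $C\sqrt\varepsilon$-stable at the vector of means. If $i$ is positive and $\sigma_i$ is a point mass, then also $m_i(1-m_i)\le C\varepsilon$.*

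*Part 2 remains true if the neighbors of $i$ in $H$ are replaced by arbitrary nodes of any other graph.*

The proof is in Appendix B. The roots of $A_0$ and $A_1$ are forced to invest $0$ and $1$, respectively. Attaching them lets us set a node's degree and her baseline security separately. We place a positive node where $v$ is convex and a negative node where $v$ is concave, with degrees at which marginal benefit and marginal cost balance. The phases are dictated by $w$ and $\rho$, so every construction below must work for all values of $\phi_\pm$.

## 5 Existence of Pure Nash Equilibria

### 5.1 A local obstruction

A *tester* consists of a positive node $J$ with five pendant negative nodes. The negative nodes have the unique threshold $t\in(\phi_-+\mathbb Z)\cap[\frac12,\frac32)$. The node $J$ also has $\ell\in\{1,2,3\}$ further neighbors, called *inputs*, whose values sum to $h$.

Suppose that the five negative nodes satisfy Definition 3. Their values sum to $S_0=5\min(t,1)$ when $m_J=0$, and to $S_1=5\max(t-1,0)$ when $m_J=1$. The choice of $t$ gives $S_0-S_1\ge\frac52$. The value $m_J=0$ is consistent if and only if $h+S_0\le t_J$, and $m_J=1$ is consistent if and only if $h+S_1\ge t_J$. Hence the conditions at all six nodes can be met if and only if

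$$h\notin(t_J-S_0,\;t_J-S_1).\tag{1}$$

The interval in (1) has length at least $\frac52$, and the choice of $k_J$ shifts it by integers. We use three placements.

| Tester | Placement | Rejects | Accepts |
|---|---|---|---|
| Blocking ($\ell=1$) | right endpoint in $(1,2]$ | $h\in[0,1]$ | none |
| OR | right endpoint in $(0,1]$ | $h=0$ | $h\ge1$ |
| NAND | left endpoint in $[\ell-1,\ell)$ | $h=\ell$ | $h\le\ell-1$ |

In each case $0<t_J<8$, so testers can be used in threshold games of order $11$.

**Lemma 2.** *Let $w$ be inflected, and let $\rho$ be small enough for Lemma 1 with $\Delta=11$. There is $\varepsilon_1>0$ with the following property. If, at a pure profile, the input sum of a tester is within $\varepsilon_1$ of a value listed as rejected, then some node of the tester or of its attached trees has regret greater than $\varepsilon_1$.*

*Proof.* There are finitely many kinds of tester. If the claim fails, one kind has a sequence of profiles along which these regrets, and the distance from $h$ to the listed rejected set, tend to zero. Pass to a subsequence on which $h$ and the six investments converge. By part 2 of Lemma 1, the limit satisfies Definition 3 at all six nodes. The listed rejected set is closed, so it contains the limit of $h$. This contradicts (1). ∎

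### 5.2 Weighting functions that guarantee existence

A *branch* of a graph is an induced rooted subtree that is joined to the rest of the graph by exactly one edge, at its root. We now state the main result.

**Theorem 1.** *Under Assumption 1, the following are equivalent for Total Effort games with identical players.*

1. *The function $w$ is convex or concave.*
2. *A PNE exists on every graph, for every $\rho>0$.*
3. *A PNE exists on every tree, for every $\rho>0$.*

*Moreover, if $w$ is inflected, there is $\rho_0>0$ such that for every $\rho\in(0,\rho_0)$ there are a rooted tree $\mathcal T$ and $\varepsilon>0$ with the following property. In any graph and at any pure profile, every branch isomorphic to $\mathcal T$ contains a node with regret greater than $\varepsilon$.*

*Proof.* Proposition 1 shows that 1 implies 2, and 2 clearly implies 3. Suppose that $w$ is inflected and that $\rho$ is small enough for Lemma 2. Let $\mathcal T$ be the blocking tester together with its attached trees, rooted at $J$. When $\mathcal T$ is a branch, the outside neighbor of $J$ is its input. Every investment of that neighbor is rejected, so Lemma 2 gives the last assertion. Joining $J$ to one new leaf produces a tree with no PNE, and so 3 implies 1. ∎

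Since the obstruction is local, it appears in typical large trees.

**Corollary 1.** *Let $w$ be inflected and $\rho\in(0,\rho_0)$. There are $\varepsilon,\delta>0$ such that, with probability tending to $1$, a uniformly random labeled tree on $n$ nodes has the following property: every pure profile leaves at least $\delta n$ nodes with regret greater than $\varepsilon$.*

*Proof.* Root the tree at a uniformly random node. Consider the fraction of nodes whose subtree of descendants is isomorphic to $\mathcal T$. By Aldous (1991), this fraction converges in probability to the probability that a Galton–Watson tree with Poisson$(1)$ offspring is isomorphic to $\mathcal T$, which is positive. For $n>|\mathcal T|$, these subtrees are pairwise disjoint branches. Apply Theorem 1 to each. ∎

**Remark 1.** Some restriction on $\rho$ is necessary. If $w'\le2\rho$ on $(0,1)$, investing $0$ is always a best response for a node that is not isolated, and so every graph has a PNE.

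## 6 Complexity of Equilibrium Computation

In this section $w$ and $\rho$ are fixed, so the game is specified by the graph alone. The constants in both theorems, including the degree bounds, depend on $w$ and $\rho$.

**Theorem 2.** *Let $w$ be inflected and satisfy Assumption 1. For every sufficiently small $\rho>0$, there is $\varepsilon>0$ such that it is NP-hard to distinguish graphs that have a PNE from graphs that have no $\varepsilon$-PNE. This holds even for planar bipartite graphs of bounded degree.*

*Proof.* Satisfiability is NP-hard for formulas with at most three literals per clause and a planar variable–clause incidence graph (Lichtenstein, 1982). We first put such a formula in a convenient form.

Replace a variable that has $r$ occurrences by a path of $2r$ copies. For consecutive copies $x,x'$, add the clauses $(x\vee x')$ and $(\neg x\vee\neg x')$, which force the copies to alternate. Assign the $j$th pair of copies to the $j$th occurrence in the planar cyclic order. That occurrence is replaced by the odd copy of its pair if it was positive, and by the even copy if it was negated. Satisfiability and planarity are preserved. Each variable now occurs at most five times, and each clause has only positive literals or only negated ones.

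Next we build a threshold game $H$ of order $11$. Each variable becomes a positive node with $k=5$, to which we attach six pendant positive nodes with $k=0$. Each positive clause becomes an OR tester, and each negated clause a NAND tester, with the variables of the clause as inputs. The graph $\mathcal G(H)$ is the incidence graph with bounded trees attached. It is therefore planar, bipartite, of bounded degree, and constructible in polynomial time.

Suppose that the formula has a satisfying assignment. Give each variable node and its six pendant nodes the truth value of the variable. The pendant nodes have thresholds in $[0,1)$, so they satisfy Definition 3. A variable node has threshold in $[5,6)$. Its neighbors sum to at most $5$ if it is false and to at least $6$ if it is true, so it also satisfies Definition 3. Every tester accepts its input, and so it can be completed. By Lemma 1, this solution extends to a PNE.

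Conversely, choose $\varepsilon\le\min(\varepsilon_0,\varepsilon_1,\varepsilon_1/(6C))$ and consider an $\varepsilon$-PNE. By Lemma 1, each variable node invests within $2C\varepsilon$ of $0$ or $1$. Round these investments. If a clause were violated, the input sum of its tester would be within $6C\varepsilon\le\varepsilon_1$ of the rejected value. This contradicts Lemma 2. ∎

Equilibria in beliefs avoid the existence problem. The next theorem shows that they are nevertheless hard to find. Outputs are understood to be finitely supported rational distributions.

**Theorem 3.** *Let $w$ be inflected, efficiently computable, and satisfy Assumption 1. For every sufficiently small rational $\rho>0$, finding an $\varepsilon$-equilibrium in beliefs is PPAD-hard, even on graphs of bounded degree and with $\varepsilon$ inverse polynomial in the number of nodes.*

The proof is in Appendix C. It rests on the fact that the fields of a threshold game are the partial derivatives of a single quadratic polynomial. Positive nodes ascend this polynomial and negative nodes descend it. The main task is to encode arbitrary coefficients using unit edges, bounded degrees and phases that we do not control.

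## 7 Numerical Example

The general construction uses a small ratio $\rho$ and large degrees. Nonexistence also occurs on very small graphs at moderate parameter values.

**Example 1.** Take the Prelec function with $\alpha=0.8$, and let $\rho=0.3$. These values appear in Example 2 of Hota and Sundaram (2018). The graph is the path $1-2-3-4$, with two further leaves $5$ and $6$ attached to node $4$. At attack probability $x$, the marginal utility of node $i$ is $w'(x)/d_i-0.3$. To four decimal places,

$$w'(\tfrac14)=0.8181,\quad w'(\tfrac12)=0.8166,\quad w'(\tfrac23)=0.8844,\quad w'(0.692)=0.9006.$$

Hence the solution $X>1/e$ of $w'(X)=0.9$ lies in $(\frac23,0.692)$. Suppose that a PNE exists.

*Leaves.* Since $w'\ge0.8>0.6$, nodes $1$, $5$ and $6$ invest $1$.

*Node 4.* Her attack probability is at most $\frac12$. As she invests more, her marginal utility can change sign only from negative to positive, so she invests $0$ or $1$. Let $x\in[\frac14,\frac12]$ be her attack probability at zero investment. Since $w'\le0.82$ on $[\frac14,\frac12]$ and $w'\ge0.8$ everywhere,

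$$w(x)-w(x-\tfrac14)\le w(\tfrac14)+0.005<0.28<\rho .$$

Thus $s_4=0$.

*Node 3.* Her attack probability lies in $[\frac13,1]$, where $w'-0.9$ changes sign only at $X$. Thus $s_3=\max(0,3(1-X)-s_2)$.

*Node 2.* Her attack probability is at most $\frac23<X$. As with node $4$, she invests $0$ or $1$. If $s_2=1$, then $s_3=0$. Her benefit from investing is then $w(\frac23)-w(\frac13)<0.276<\rho$, so she prefers $0$. If $s_2=0$, then $s_3=3(1-X)$. By concavity of $w$ on $[0,1/e]$, her benefit from investing is then

$$w(X-\tfrac13)-w(X-\tfrac23)\ge w(0.692-\tfrac13)-w(0.692-\tfrac23)>0.301>\rho,$$

so she prefers $1$. Therefore no PNE exists.

This is consistent with the existence theorem of Hota and Sundaram (2018), whose hypothesis $w(1/d_i)<\rho$ fails at nodes $2$ and $3$.

## 8 Discussion and Conclusion

Among smooth weighting functions, the convex and the concave ones are exactly those that guarantee a PNE in Total Effort games with identical players. The inverse S-shape observed in experiments belongs to neither class. Restrictions on degrees or costs, such as those in earlier existence results, therefore cannot be dropped altogether. When protection is sufficiently cheap, no polynomial-time test identifies the networks that have a PNE unless $\mathrm P=\mathrm{NP}$. Under the hypotheses of Theorem 3, and unless PPAD problems are solvable in polynomial time, no efficiently simulable deterministic adjustment process reaches an $\varepsilon$-equilibrium in beliefs on all networks in time polynomial in $n$ and $1/\varepsilon$.

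Several questions remain. We have not determined the exact set of ratios $\rho$ at which existence fails for a given $w$, and our proof does not cover nonsmooth weighting functions. Also, Theorem 3 concerns players who weight their overall attack probability. It does not address the alternative convention in which the weighted utility is averaged over the neighbors' random investments.

## References

- D. Aldous. Asymptotic fringe distributions for general families of random trees. *Annals of Applied Probability*, 1(2), 1991.
- I. Anagnostides, I. Panageas, T. Sandholm, and J. Yan. The computational complexity of team zero-sum games. arXiv:2606.16139, 2026.
- L. Arditti, G. Como, F. Fagnani, and M. Vanelli. Equilibria and learning dynamics in mixed network coordination/anti-coordination games. arXiv:2109.12692, 2021.
- M. Bernasconi, M. Castiglioni, A. Celli, and A. Hollender. The complexity of min-max optimization for quadratic polynomials. arXiv:2606.17000, 2026.
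- Y. Bramoullé, R. Kranton, and M. D'Amours. Strategic interaction and networks. *American Economic Review*, 104(3), 2014.
- W. Cao, A. Sánchez, and B. Zhang. Network games with heterogeneous players. arXiv:2607.05932, 2026.
- Z. Cao and X. Yang. The fashion game: Network extension of matching pennies. *Theoretical Computer Science*, 540–541, 2014.
- V. P. Crawford. Equilibrium without independence. *Journal of Economic Theory*, 50(1), 1990.
- J. Fearnley, P. W. Goldberg, A. Hollender, and R. Savani. The complexity of computing KKT solutions of quadratic programs. *Journal of the ACM*, 2025.
- M. Gilboa. A characterization of complexity in public goods games. arXiv:2301.11580, 2023.
- M. Gilboa and N. Nisan. Complexity of public goods games on graphs. arXiv:2207.04238, 2022.
- J. Grossklags, N. Christin, and J. Chuang. Security and insurance management in networks with heterogeneous agents. *ACM Conference on Electronic Commerce*, 2008.
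- T. Harks and M. Klimm. On the existence of pure Nash equilibria in weighted congestion games. *Mathematics of Operations Research*, 37(3), 2012.
- A. Hollender, G. Maystre, and S. G. Nagarajan. The complexity of two-team polymatrix games with independent adversaries. *ICLR*, 2025.
- A. R. Hota and S. Sundaram. Interdependent security games on networks under behavioral probability weighting. *IEEE Transactions on Control of Network Systems*, 5(1), 2018. arXiv:1510.09106.
- M. Klimm and M. J. Stahlberg. Complexity of equilibria in binary public goods games on undirected graphs. arXiv:2301.11849, 2023.
- H. Kunreuther and G. Heal. Interdependent security. *Journal of Risk and Uncertainty*, 26(2–3), 2003.
- D. Lichtenstein. Planar formulae and their uses. *SIAM Journal on Computing*, 11(2), 1982.
- C. Papadimitriou and B. Peng. Public goods games in directed networks. arXiv:2106.00718, 2021.
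- S. R. Phade and V. Anantharam. Black-box strategies and equilibrium for games with cumulative prospect theoretic players. arXiv:2004.09592, 2020.
- D. Prelec. The probability weighting function. *Econometrica*, 66(3), 1998.
- J. Roberts and H. Sonnenschein. On the existence of Cournot equilibrium without concave profit functions. *Journal of Economic Theory*, 13(1), 1976.
- D. M. Topkis. Equilibrium points in nonzero-sum $n$-person submodular games. *SIAM Journal on Control and Optimization*, 17(6), 1979.
- A. Tversky and D. Kahneman. Advances in prospect theory: Cumulative representation of uncertainty. *Journal of Risk and Uncertainty*, 5(4), 1992.
- H. Varian. System reliability and free riding. In *Economics of Information Security*. Springer, 2004.

## Appendix A: Proofs Pertaining to the Baseline Results

**Proof of Proposition 1.**

*Concave $w$.* Here $v$ is convex, so one of $0$ and $1$ is always a best response. The gain $Q_d(y+1)-Q_d(y)$ from investing $1$ is nondecreasing in $y$. Start from the zero profile, and repeatedly switch to $1$ a player whose gain is positive. No switched player ever wants to return, so a PNE is reached after at most $n$ switches. If gains are estimated within $\varepsilon$, the same procedure gives an $\varepsilon$-PNE.

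*Convex $w$.* Here each $Q_d$ is concave. Let $T_i$ maximize $Q_{d_i}$ on $[0,d_i]$. Then $\operatorname{clip}(T_i-y_i)$ is a best response. It is also the unique maximizer, in the coordinate $s_i$, of

$$P(s)=\sum_i\big(T_is_i-\tfrac12s_i^2\big)-\sum_{\text{edges }ij}s_is_j .$$

Hence a maximizer of $P$ on $[0,1]^n$ is a PNE.

For the algorithm, take $\eta=1/\lceil2\rho/\varepsilon\rceil$. Rounding $z$ up to the grid $\eta\mathbb Z$ lowers $Q_d(z)$ by at most $\rho\eta\le\varepsilon/2$. Grid search therefore finds $T_i\in\eta\mathbb Z$ with $Q_{d_i}(T_i)\ge\max Q_{d_i}-\varepsilon$. Use these values in $P$, and apply the updates $s_i\leftarrow\operatorname{clip}(T_i-y_i)$ from the zero profile. All iterates stay on the grid, and each change raises $P$ by at least $\eta^2/2$. The process stops after $O(n^2/\eta^2)$ changes. At the end, $s_i+y_i$ lies between $T_i$ and any given $z\in[y_i,y_i+1]$. Concavity gives

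$$Q_{d_i}(s_i+y_i)\ge\min\big(Q_{d_i}(T_i),Q_{d_i}(z)\big)\ge Q_{d_i}(z)-\varepsilon .$$

*Regular graphs.* Let all $d_i=d$, and let $z(y)$ be the largest maximizer of $Q_d$ on $[y,y+1]$. If $y<y'$ and $z(y)>z(y')$, then both points lie in both intervals. They then have the same value of $Q_d$, contradicting the choice of $z(y')$. Thus $s\mapsto z((d-1)s)/d$ is a nondecreasing map from $[0,1]$ to itself. By Tarski's theorem it has a fixed point $s$, and this $s$ is a best response to $(d-1)s$. ∎

## Appendix B: Proofs Pertaining to the Effects of Node Degree

**Proof of Lemma 1.**

*Step 1: two degrees.* Choose points $p_\pm$ and constants $\eta,\mu>0$ such that $[p_\pm-2\eta,p_\pm+2\eta]\subset(0,1)$ and $\pm v''\ge\mu$ on the respective interval. Put $d_\pm=\lceil v'(p_\pm)/\rho\rceil$. Let $\underline v$ and $\overline v$ be the minimum and maximum of $v'$ on $[\frac16,\frac56]$. We require

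$$\rho\le\mu\eta,\qquad \eta d_\pm\ge2\Delta+5,\qquad \rho\le\underline v/12 .$$

These inequalities hold for all sufficiently small $\rho$.

Since $|\rho d_\pm-v'(p_\pm)|<\rho\le\mu\eta$, there is $q_\pm$ within $\eta$ of $p_\pm$ with $v'(q_\pm)=\rho d_\pm$. Write $Q_\pm=Q_{d_\pm}$ and $z_\pm=d_\pm q_\pm$, so that $Q_\pm'(z_\pm)=0$. Let $I_\pm$ be the closed interval of radius $2\Delta+5$ around $z_\pm$. Then $I_\pm\subset(0,d_\pm)$, and

$$\pm Q_\pm''\ge\kappa\quad\text{on }I_\pm,\qquad \kappa=\mu/\max(d_+,d_-)^2 .$$

Let $D(y)=Q_+(y+1)-Q_+(y)$. We have $D(z_+-1)<0<D(z_+)$, and $D'(y)\ge\kappa$ whenever $[y,y+1]\subset I_+$. Let $\theta_+$ be the zero of $D$ in $(z_+-1,z_+)$, and let $\theta_-=z_-$. The phases are $\phi_\pm=\theta_\pm-\lfloor\theta_\pm\rfloor$.

*Step 2: the attached trees.* By uniform continuity, we can choose an integer $M\ge2$ such that $v$ rises by at most $\rho/4$ on every interval of length $1/M$, and $\overline v/(2M+2)\le\rho/2$.

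A *hub* is a node with one parent and $M$ leaf children. The root of $A_1$ has one child, which is a hub. The root of $A_0$ has $2M$ children: $M$ hubs and the roots of $M$ copies of $A_1$. Each root will also have one parent. We omit the subscript of $U$. The following bounds hold for all $s\in[0,1]$.

(a) At a hub, for every $y$, the choice of $M$ gives

$$U(0,y)-U(s,y)\ge\rho(s-\tfrac14).$$

(b) At a leaf with $y\le\frac12$, or at a root of $A_1$ with $y\le\frac32$,

$$U(1,y)-U(s,y)\ge\rho(1-s).$$

Indeed, $d$ is $2$ or $3$, respectively, and $p=(y+1)/d\in[\frac13,\frac56]$. The interval $[p-\frac{1-s}6,p]$ lies in both $[\frac{y+s}d,p]$ and $[\frac16,\frac56]$. So the difference is at least $(\underline v/6-\rho)(1-s)$.

(c) At a root of $A_0$ with $y\in[\frac34M,\frac32M+1]$,

$$U(0,y)-U(s,y)\ge\rho s/2 .$$

Indeed, $d=2M+2$ and $(s+y)/d\in[\frac14,\frac56]$, so the marginal benefit is at most $\overline v/d\le\rho/2$.

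Suppose that all nodes in one of these trees have regret at most $\varepsilon\le\rho/4$. Take expectations in (a), (b) and (c), in that order. Every hub has mean at most $\frac12$. Hence every root of $A_1$ has mean at least $1-\varepsilon/\rho\ge\frac34$. Hence a root of $A_0$ has mean at most $2\varepsilon/\rho$. These conclusions hold whatever the parent of the tree invests.

*Step 3: the graph.* Fix a node $i$ of $H$, and write $d,\theta,I$ for the quantities of Step 1 with sign $\tau_i$. Attach $\nu_i=\lfloor\theta\rfloor-k_i$ copies of $A_1$ and $d-1-\deg_H(i)-\nu_i$ copies of $A_0$. Both numbers are positive because $I\subset(0,d)$. Now $d_i=d$ and $\nu_i+t_i=\theta$.

If the attached trees have regrets at most $\varepsilon\le\rho/4$, Step 2 gives

$$y_i-\theta=h_i-t_i+\xi,\qquad |\xi|\le2d\varepsilon/\rho.\tag{2}$$

Choose $\varepsilon_0\le\rho/4$ so that $|\xi|\le1$ for both signs. Since $0\le h_i\le\Delta$ and $|k_i|\le\Delta$, we have $[y_i,y_i+1]\subset I$. Nothing else about the neighbors of $i$ in $H$ will be used.

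*Step 4: part 2.* Let $i$ be positive. Strong convexity gives

$$U(s,y_i)\le U(0,y_i)+sD(y_i)-\tfrac\kappa2s(1-s),$$

with equality at $s=0$ and $s=1$. Therefore, for every $x\in[0,1]$,

$$\varepsilon\ge R_i\ge D(y_i)(x-m_i)+\tfrac\kappa2\,\mathbb E[s(1-s)].$$

For a point mass, taking $x=m_i$ gives $m_i(1-m_i)\le2\varepsilon/\kappa$. In general, $D(y_i)$ equals $y_i-\theta$ times a factor of at least $\kappa$. So $(y_i-\theta)(x-m_i)\le\varepsilon/\kappa$, and by (2) node $i$ is $O(\varepsilon)$-stable.

Let $i$ be negative. Her unique best response is $s^*=\operatorname{clip}(\theta-y_i)$. Strong concavity and Jensen's inequality give $\frac\kappa2(m_i-s^*)^2\le R_i\le\varepsilon$. For every $x\in[0,1]$,

$$-(y_i-\theta+s^*)(x-s^*)\le0 .$$

Both factors are bounded. Replacing $s^*$ by $m_i$, and $y_i-\theta$ by $h_i-t_i$, changes the left side by $O(\sqrt\varepsilon)$. So $i$ is $O(\sqrt\varepsilon)$-stable. All implied constants depend only on $w$, $\rho$ and $\Delta$.

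*Step 5: part 1.* Take a solution of $H$. In the attached trees, let all leaves and all roots of $A_1$ invest $1$, and let all roots of $A_0$ invest $0$. No two hubs are adjacent, so each hub can now be given a best response. By (a), this is at most $\frac14$. By (b) and (c), all other nodes in the trees are playing best responses. Finally, (2) holds with $\xi=0$. By Step 4, the best responses of the nodes of $H$ are then exactly those in Definition 3. ∎

## Appendix C: Proofs Pertaining to Equilibria in Beliefs

We use the following result.

**Theorem 4** (Bernasconi et al., 2026, Theorem 5.1). *The following problem is PPAD-hard. The input is a multilinear quadratic polynomial $f$ in $n$ variables, with coefficients in $[-1,1]$ and each variable in at most three monomials, together with signs $\tau_i$ and an inverse-polynomial $\gamma>0$. The task is to find $x\in[0,1]^n$ such that*

$$\tau_i\,\partial_if(x)\,(x'-x_i)\le\gamma\qquad\text{for all $i$ and all }x'\in[0,1].\tag{3}$$

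Two ideas in the proof below have precedents. Hollender et al. (2025) use an opposing player to enforce a linear constraint. Fearnley et al. (2025) propagate derivatives backward through auxiliary variables.

**Proof of Theorem 3.** After scaling $f$ and $\gamma$, assume that all coefficients of $f$ have absolute value at most $\frac14$ and that $\gamma\le1$. Put

$$N=\lceil\log_2(8/\gamma)\rceil,\qquad n'=3nN,\qquad\delta=\gamma/(62n').$$

We construct a threshold game whose order is an absolute constant, whatever the phases are. Lemma 1 for that order determines how small $\rho$ must be.

*Step 1: blocks.* A *block* $\beta$ with sign $\tau$ and integer range $[l,u]$ consists of $u-l$ nodes of sign $\tau$ with a common threshold. These nodes form an independent set if $\tau=+$ and a clique if $\tau=-$. The value $Z_\beta$ of the block is $l$ plus the sum of the values of its nodes. To *join* two blocks is to add all edges between them.

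All nodes of $\beta$ have the same field $g_\beta=\partial\Lambda/\partial Z_\beta$, where

$$\Lambda=\sum_{\{\beta,\beta'\}\text{ joined}}Z_\beta Z_{\beta'}+\frac12\sum_{\beta\text{ negative}}Z_\beta^2+\sum_\beta b_\beta Z_\beta .$$

By choosing the common threshold, we can make the *bias* $b_\beta$ any element of $\mathbb Z-\phi_\tau$. Our blocks will have at most $98$ nodes. If every node is $(\delta/98)$-stable, summing over a block gives

$$\tau\,g_\beta\,(Z'-Z_\beta)\le\delta\qquad\text{for all }Z'\in[l,u].\tag{4}$$

*Step 2: scaled copies of each variable.* For each $i$, create a block $x_i$ with sign $\tau_i$ and range $[0,1]$, and write $a_{i0}=x_i$. For $k=1,\dots,N$, create three negative *auxiliary* blocks $a_{ik},p_{ik},q_{ik}$ with range $[-2,2]$. Also create three positive *multiplier* blocks with range $[-49,49]$ and bias $-\phi$, where $\phi=\phi_+$. Join these multipliers to other blocks so that their fields are

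$$p_{ik}+q_{ik}+a_{i,k-1}-\phi,\qquad p_{ik}+a_{ik}-\phi,\qquad q_{ik}+a_{ik}-\phi.\tag{5}$$

Multipliers receive no further joins.

Let $z$ and $\lambda$ be the vectors of auxiliary and multiplier values. Each has length $n'$. Let $r(x,z)$ be the vector of the expressions (5). Then $\Lambda=F(x,z)+\lambda^{\mathsf T}r(x,z)$ for a quadratic polynomial $F$. The system $r=0$ has the unique solution $z^*(x)$ given by

$$a_{ik}^*=\phi+2^{-k}(x_i-\phi),\qquad p_{ik}^*=q_{ik}^*=-2^{-k}(x_i-\phi).$$

All these values lie in $[-1,1]$, and $\sum_\beta|\partial z_\beta^*/\partial x_i|\le3$.

*Step 3: the coefficients.* We choose the remaining joins and biases so that $\tilde F(x)=F(x,z^*(x))$ has nearly the same gradient as $f$.

*Squares.* The square terms of the auxiliary blocks contribute $\frac32\sum_{k=1}^N4^{-k}=\frac12(1-4^{-N})$ to the coefficient of $x_i^2$. The block $x_i$ contributes another $\frac12$ if it is negative. Join $x_i$ to $p_{i1}$, and also to $q_{i1}$ if $\tau_i=-$. Each of these joins contributes $-\frac12$. The coefficient of $x_i^2$ becomes $-\frac12\,4^{-N}$.

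*Products.* Consider a monomial $f_{ij}x_ix_j$ with $i<j$. Approximate $|f_{ij}|$ within $4^{-N}$ by a sum of distinct powers $2^{-\ell}$ with $2\le\ell\le2N$. For each such $\ell$, join $a_{j,\lceil\ell/2\rceil}$ to $a_{i,\lfloor\ell/2\rfloor}$ if $f_{ij}>0$, and to $p_{i,\lfloor\ell/2\rfloor}$ if $f_{ij}<0$. The coefficient of $x_ix_j$ in $\tilde F$ is then within $4^{-N}$ of $f_{ij}$.

An auxiliary block receives at most two such joins per monomial, and so at most six in total. Provided that its bias lies in $[-1,1]$, it satisfies

$$|\partial F/\partial z_\beta|\le 12+2+1+1=16.\tag{6}$$

The four terms account for these joins, its square term, a possible join to $x_i$, and its bias.

*Linear terms.* Initially give each block that is not a multiplier the bias $-\phi_\tau$, where $\tau$ is its sign. Then $|\partial F/\partial x_i|\le6$, so the linear coefficient $\partial_i\tilde F(0)$ has absolute value at most $6+3\cdot16=54$. Approximate $\partial_if(0)-\partial_i\tilde F(0)$ within $2^{1-N}$ by $\sum_{k=0}^Nc_k2^{-k}$, where $c_0$ is an integer with $|c_0|\le56$ and $c_1,\dots,c_N\in\{0,1\}$. Add $c_k$ to the bias of $a_{ik}$ for $0\le k\le N$. This adds $\sum_kc_k2^{-k}$ to the coefficient of $x_i$, and changes no other nonconstant coefficient. The auxiliary biases remain in $[-1,1]$.

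Combining the three estimates, we obtain

$$|\partial_i\tilde F(x)-\partial_if(x)|\le4\cdot4^{-N}+2^{1-N}\le\gamma/2\qquad\text{on }[0,1]^n.\tag{7}$$

Block sizes, biases and the number of joins at each block are bounded by absolute constants. Hence the resulting threshold game $H$ has constant order.

The construction takes polynomial time. The only irrational quantities needed are the linear coefficients, which are explicit affine functions of the phases. By Step 1 of Appendix B, $\theta_+$ is the zero of a function with slope at least $\kappa$, and $\theta_-$ maximizes a strongly concave function, each on a fixed interval. Since $w$ is efficiently computable, grid search finds both to any inverse-polynomial accuracy in polynomial time.

*Step 4: the constraints nearly hold.* Take an inverse-polynomial $\varepsilon\le\varepsilon_0$ with $C\sqrt\varepsilon\le\delta/98$. Consider any $\varepsilon$-equilibrium in beliefs on $\mathcal G(H)$, with block values $(x,z,\lambda)$. By Lemma 1, (4) holds at every block. Put $\zeta=z-z^*(x)$.

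Let $r_{ik}$ be the triple (5), and let $E_{ik}$ be the largest absolute entry of $\zeta$ among $a_{ik},p_{ik},q_{ik}$, with $E_{i0}=0$. The matrix of (5) in these three variables has an inverse with entries $\pm\frac12$. Therefore

$$E_{ik}\le\tfrac12\big(\|r_{ik}\|_1+E_{i,k-1}\big).$$

Summing over $i$ and $k$ gives $\sum E_{ik}\le\|r\|_1$, and hence $\|\zeta\|_1\le3\|r\|_1$.

Apply (4) to each multiplier, with $Z'=\pm49$ chosen to match the sign of its field. Summing gives

$$49\|r\|_1-\lambda^{\mathsf T}r\le n'\delta .$$

Next apply (4) to each auxiliary block with $Z'=z_\beta^*$. Since $r$ is affine in $z$ and vanishes at $z^*$, summing gives

$$(\nabla_zF)^{\mathsf T}\zeta+\lambda^{\mathsf T}r\le n'\delta .$$

By (6), $|(\nabla_zF)^{\mathsf T}\zeta|\le48\|r\|_1$. Adding the two inequalities yields $\|r\|_1\le2n'\delta$, so

$$\|\zeta\|_1\le6n'\delta\le\tfrac12 .$$

Each auxiliary value is thus at distance at least $\frac12$ from both ends of its range. By (4), its field satisfies $|g_\beta|\le2\delta$.

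*Step 5: recovering a stationary point.* For fixed $\lambda$, the identity $\tilde F(x)=\Lambda(x,z^*(x),\lambda)$ holds for all $x$. Let $g^*$ denote the fields at $(x,z^*(x),\lambda)$. The chain rule gives

$$\partial_i\tilde F(x)=g_{x_i}^*+\sum_{\beta\text{ auxiliary}}\frac{\partial z_\beta^*}{\partial x_i}\,g_\beta^* .$$

Each field has coefficients in $\{0,1\}$, so it changes by at most $\|\zeta\|_1$ when $z^*$ is replaced by $z$. Hence

$$|\partial_i\tilde F(x)-g_{x_i}|\le\|\zeta\|_1+3\big(2\delta+\|\zeta\|_1\big)\le30n'\delta .$$

Combining this bound with (7), and with (4) at the block $x_i$, we obtain

$$\tau_i\,\partial_if(x)\,(x'-x_i)\le\delta+30n'\delta+\gamma/2\le\gamma\qquad\text{for all }x'\in[0,1].$$

Thus the mean investments of the nodes $x_i$ solve (3). The graph $\mathcal G(H)$ has bounded degree and $O(nN)$ nodes, which completes the reduction. ∎
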